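# Posterior inconsistency of logistic Gaussian process priors with long memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the logistic Gaussian process prior of Tokdar and Ghosh (2007) on $[0,1]^d$ with a nonintegrable covariance, such as $(1+|h|^2)^{-\gamma/2}$ with $\gamma<d$. The posterior is weakly consistent at every continuous density. We show that if the smoothing parameter has a tail as heavy as $\exp(-\beta^\kappa)$ for some $\kappa<d$, then strong consistency fails at all continuous densities outside a set of the first category. For $\gamma<d/2$ and $\kappa\le\gamma$ we find the critical smoothness, which is $(d-\gamma)/2$. Strong consistency holds at bounded log-densities of larger Sobolev index, apart possibly from the prior guess. It fails at those of smaller positive index whose roughest part is interior. When $d\ge2$, it also fails at piecewise Lipschitz log-densities with a jump.

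*Keywords:* Gaussian process; Logistic transformation; Long memory; Nonparametric density estimation; Posterior inconsistency

## 1. Introduction

The normalized exponential of a Gaussian process has served as a prior for densities since Leonard (1978) and Lenk (1988). Tokdar and Ghosh (2007) rescaled the process by a random smoothing parameter $\beta$. They proved weak consistency at every continuous density, and strong consistency when $\beta$ has a light tail. Van der Vaart and van Zanten (2009) obtained nearly minimax rates when $\beta^d$ has a gamma distribution.

Earlier work suggests that such tail conditions are largely an artifact of proof. In binary regression, Diaconis and Freedman (1993) and Coram and Lalley (2006) need no tail condition on model complexity, except at the constant $1/2$. Bariletto and Walker (2026) remove the tail condition on the scale of conjugate normal mixtures. The standard example of weak without strong consistency (Barron et al., 1999) uses a prior built to fail at one particular density. Bariletto and Walker (2025) argue that sensible priors are unlikely to behave in this way. They also ask whether, under Kullback–Leibler support, the set of failures has to be topologically small.

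In this paper we ask whether the memory of the covariance matters. Theorem 4.4 of Tokdar and Ghosh takes the covariance to be integrable, an assumption that is not needed for weak consistency. We find that without it, ordinary priors on $\beta$ give strong inconsistency at a generic continuous density. This answers the question of Bariletto and Walker in the negative. The failure also occurs at very simple densities. For instance, take $d=3$, mean zero, covariance $(1+|h|^2)^{-1/2}$ and an exponential prior on $\beta$. If the true density is any positive nonuniform histogram, the posterior probability of the $L_1$ ball of radius $3/4$ around it tends to zero in probability.

The reason is that long memory gives $\beta$ a second role. For very large $\beta$, the high frequencies of the process fit each observation separately, at almost no net cost in marginal likelihood. The low frequencies form a rough Gaussian prior of amplitude $\beta^{-\gamma/2}$, and tuning an amplitude is known to adapt over a limited range of smoothness (Szabó et al., 2013). Fitting the frequencies up to $R$ in this way costs $R^d$ in log marginal likelihood, against $R^d\log n$ when $\beta$ acts as an inverse bandwidth. The posterior therefore prefers oscillating densities.

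Section 2 describes the prior and Section 3 collects definitions and tools. Section 4 bounds the marginal likelihood. In Section 5, Theorem 5.1 gives generic inconsistency, and Theorems 5.3 and 5.4 treat rough and discontinuous densities. Section 6 shows that the smoothness threshold is sharp.

## 2. Logistic Gaussian process priors with long memory

Let $I=[0,1]^d$, let $\mu$ be continuous on $I$, and write $f_w=e^w/\int_Ie^w$. The prior $\Pi$ is given by
$$f=f_{\mu+W},\qquad W(t)=W_0(\beta t),\qquad \beta\sim H .$$
Here $\beta>0$ is a scalar. The field $W_0$ is independent of $\beta$, centered, stationary and Gaussian, with covariance $\phi(h)=\int e^{i\xi\cdot h}s(\xi)\,d\xi$ and variance $v^2=\phi(0)$. We write $\Pi_\beta$ for the prior given $\beta$. Throughout, we assume that for some $0<\gamma\le d$ and $a\ge1$,

(A) $\quad a^{-1}|\xi|^{\gamma-d}e^{-a|\xi|}\le s(\xi)\le a|\xi|^{\gamma-d}e^{-|\xi|/a}\quad$ and $\quad|\phi(h)|\le a|h|^{-\gamma}$.

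Long memory means $\gamma<d$. Our conditions on $H$ have the form

(B$_\kappa$) $\quad H([b,2b])\ge\exp(-Cb^\kappa)$ for some $C$ and all large $b$.

**Remark.** The rational quadratic covariance $v^2(1+|h|^2)^{-\gamma/2}$ has spectral density proportional to $|\xi|^{(\gamma-d)/2}K_{(d-\gamma)/2}(|\xi|)$, where $K_\nu$ is the modified Bessel function. It therefore satisfies (A) when $\gamma<d$. When its decay exponent exceeds $d$, it satisfies (A) with $\gamma=d$. A gamma prior on $\beta$ satisfies (B$_1$), and a half-normal prior satisfies (B$_2$). A lognormal or half-Cauchy prior, or a gamma prior on $1/\beta$, satisfies (B$_\kappa$) for every $\kappa>0$.

Below, $c$ and $C$ are positive constants free of $n$, $\beta$ and $R$. For a signed measure $\nu$ we write $\nu u=\int u\,d\nu$ and $\hat\nu(\xi)=\int e^{-i\xi\cdot t}\nu(dt)$. Under $\Pi_\beta$ the spectral density is $s_\beta(\xi)=\beta^{-d}s(\xi/\beta)$, and $\operatorname{Var}(\nu W)=\int|\hat\nu|^2s_\beta$. Splitting this integral at $|\xi|=1$ gives
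$$\operatorname{Var}\Big(\int_IuW\Big)\le C\beta^{-\gamma}\|u\|_2^2. \tag{1}$$
A real function $p(t)=\int e^{i\xi\cdot t}z(\xi)s_\beta(\xi)\,d\xi$ has Cameron–Martin norm $\|p\|_\beta^2\le\int|z|^2s_\beta$.

Call a density $g$ *regular* if $\log g$ is bounded. A *logit* of $g$ is any $w\in L_2\cap L_\infty(\mathbb R^d)$ equal to $\log g-\mu$ on $I$. Define $w_R$ by $\hat w_R(\xi)=\omega(\xi/R)\hat w(\xi)$, where $\omega$ is a smooth even cutoff equal to one on $|\xi|\le1/2$ and zero on $|\xi|\ge1$. Put
$$B(R)=\int\min(1,|\xi|/R)^{d-\gamma}|\hat w(\xi)|^2d\xi .$$
The function $w_R$ corresponds to $z_R=(2\pi)^{-d}\hat w_R/s_\beta$. For $R\le\beta$, (A) yields
$$\|w_R-w\|_\infty\le C,\qquad\|w_R-w\|_2^2\le CB(R),\qquad\int|z_R|^2s_\beta\le C\beta^\gamma R^{d-\gamma}B(R). \tag{2}$$

## 3. Basics of consistency

Let $X_1,\dots,X_n$ be a sample from $f_0$, with expectation $E_0$. Weak (strong) consistency at $f_0$ means that the posterior probability of every weak ($L_1$) neighborhood of $f_0$ tends to one almost surely. Write $K(g,f)=\int g\log(g/f)$.

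**Theorem 3.1.** *For any $H$, every continuous density and every regular density is in the Kullback–Leibler support of $\Pi$. The posterior is weakly consistent at each of them.*

**Proof.** The Cameron–Martin space contains all real functions with smooth compactly supported Fourier transform, so $W$ has support $C(I)$ for every $\beta$. Theorem 4.6 of Tokdar and Ghosh (2007) then covers continuous densities. For regular $f_0$ we have $K(f_0,f_{\mu+w_R})\to0$, and $K(f_0,f_{\mu+W})$ is continuous in $W\in C(I)$. Kullback–Leibler support implies weak consistency (Schwartz, 1965). □

Let $\Phi$ be the standard normal distribution function, and set
$$r^*=4\Phi(v/2)-2,\qquad\alpha^*=(d-\gamma)/2 .$$
For $v=1$ we have $r^*=0.7658\ldots$

**Definition** (*escape*). The posterior escapes from $f_0$ if, along some sequence of sample sizes, $\Pi(\|f-f_0\|_1\le r\mid X_1,\dots,X_n)\to0$ in probability for every $r<r^*$.

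Escape implies that these posterior probabilities have lower limit zero almost surely, so it rules out strong consistency.

**Definition** (*Sobolev index*). For bounded $u$ on $I$, $\alpha(u)$ is the supremum of all $\alpha\ge0$ for which $u$ has a bounded extension in $\mathcal H^\alpha=\{w:\int(1+|\xi|)^{2\alpha}|\hat w|^2<\infty\}$.

Let $L_n(f|g)=\prod_if(X_i)/g(X_i)$. For any regular $g$, the posterior is proportional to $L_n(f|g)\,d\Pi$. For regular $f_0$ and any set $F$ of pairs $(\beta,W)$,
$$E_0\int_FL_n(f|f_0)\,d\Pi=\Pi(F). \tag{3}$$
Put $\rho(u)=e^u-1-u$. Its convex conjugate is $(1+y)\log(1+y)-y\le y^2$. We shall use
$$K(g,f)=\int g\,\rho(\log(f/g)),\qquad yu\le\rho(u)+y^2\quad(|y|\le1). \tag{4}$$

Besides the inequalities of Hoeffding and Bernstein, we need three known results. The first two are in Boucheron et al. (2013, Chapters 5 and 12). The third follows from Lemma 4.6 of van der Vaart and van Zanten (2009) and the Cameron–Martin formula.

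(T1) Let $V$ be centered Gaussian in $L_2(I)$ with $\operatorname{Var}\int uV\le\sigma^2\|u\|_2^2$, and let $F$ be $\Lambda$-Lipschitz on $L_2(I)$. Then $\Pr(F(V)-EF(V)\ge t)\le\exp\{-t^2/(2\Lambda^2\sigma^2)\}$.

(T2) Let $Z=\sup_p\sum_ip(X_i)$ over a separable class of centered functions, bounded by $U$ and with variances at most $\sigma^2$. Then $\Pr(Z\ge EZ+t)\le\exp\{-t^2/(2n\sigma^2+4U\,EZ+2Ut/3)\}$.

(T3) For $\beta\ge1$ and small $\varepsilon$, $-\log\Pi_\beta(\|W-p\|_\infty\le\varepsilon)\le\|p\|_\beta^2/2+C\beta^d\{\log(\beta/\varepsilon)\}^{d+1}$.

## 4. Bounds on the marginal likelihood

We begin with two statements about the prior alone. As in Castillo (2008), upper bounds on prior mass will keep the posterior out of a ball. The first says that a large $\beta$ puts $f$ far from any given regular density.

**Theorem 4.1.** *If $g$ is regular and $r<r^*$, then $\Pi_\beta(\|f-g\|_1\le r)\le2\exp(-c\beta^d)$. The constant $c$ depends on $g$ only through an upper bound on $\|g\|_\infty$.*

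**Proof.** Let $V$ be the part of $W$ with frequencies $|\xi|>\delta\beta$. It is independent of $W-V$, its variance $v_1^2$ is free of $\beta$, and its spectral density is at most $C\beta^{-d}$. Put $\lambda=\Phi(-v_1/2)$. Choose $\delta$ and $\varepsilon$ so small that $2\lambda+3\varepsilon<1-r/2$.

For $Z\sim N(0,v_1^2)$, splitting at $Z=v_1^2/2$ gives $E\min(1,xe^Z)\le\lambda+\lambda xEe^Z$. Hence, for a large $M>1+\varepsilon$,
$$E\min(1,xe^Z)\le\lambda+\lambda E\min(M,xe^Z)+\varepsilon\qquad\text{for all }x>0 .$$
Indeed, there is an $x_0$ such that the right side exceeds one whenever $M\ge1/\lambda$ and $x\ge x_0$. For $x\le x_0$ the truncation error vanishes uniformly as $M\to\infty$.

Condition on $W-V$. Let $x(t)$ be the constant multiple of $e^{\mu+W-V}/g$ for which $E\int g\min(M,xe^V)=1+\varepsilon$. By (T1), outside an event of probability $2\exp(-c\beta^d)$,
$$\int g\min(M,xe^V)\ge1,\qquad\int g\min(1,xe^V)\le2\lambda+3\varepsilon .$$
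Since $f\propto gxe^V$, the first inequality gives $f\le gxe^V$. The second then gives $1-\|f-g\|_1/2=\int\min(f,g)<1-r/2$. □

For an integer $R$, divide $I$ into the cells $C_j=(j+[0,1]^d)/R$ and put $\|\nu\|_{(R)}=\sum_j|\nu(C_j)|$. The next result shows that long memory leaves randomness in the cell probabilities even when $\beta\gg R$.

**Theorem 4.2.** *Let $g$ be regular and $\tau^2=(R/\beta)^\gamma e^{-aR/\beta}$. For all large $R$ and all $\beta,\varepsilon>0$,*
$$\Pi_\beta(\|f-g\|_{(R)}\le\varepsilon)\le(C\varepsilon/\tau)^{cR^d}.$$

**Proof.** Since $\tau$ is bounded, we may assume that $\varepsilon/\tau$ and $\varepsilon$ are small. Take a real Schwartz function $\psi$ with $\psi\ge1$ on $I$ and $\hat\psi$ supported in the unit ball. Choose an integer $M$ with $\sum_{j\in M\mathbb Z^d\setminus\{0\}}\sup_I|\psi(\cdot-j)|\le1/4$. Let $J=\{j\in M\mathbb Z^d:C_j\subset I\}$, so that $|J|\ge(R/M)^d$, and put $\psi_j(t)=\psi(Rt-j)$.

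For any finite signed measure $\nu$, the sampling theorem gives
$$\sum_{j\in\mathbb Z^d}(\nu\psi_j)^2=(2\pi)^{-d}\int|\hat\psi(\xi)|^2|\hat\nu(R\xi)|^2d\xi\le C\tau^{-2}\int|\hat\nu|^2s_\beta .$$
We can therefore write $W=W'+c_1\tau\sum_{j\in J}z_j\psi_j$, where $W'$ is Gaussian and the $z_j$ are standard normal, all independent.

If $\|f-g\|_{(R)}\le\varepsilon$, there is a set $S\subset J$ of size $\lceil|J|/2\rceil$ such that
$$\Big|\log\int_{C_j}f-\log\int_{C_j}g\Big|\le C\varepsilon,\qquad j\in S. \tag{5}$$
Fix $S$ and $j_0\in S$. Condition on $W'$ and on all $z_j$ with $j\notin S\setminus\{j_0\}$. Suppose two values $z,z'$ of the remaining coordinates both satisfy (5), and assume without loss that $t=\|z-z'\|_\infty=z_j-z_j'$. The difference of the two paths is at least $3c_1\tau t/4$ on $C_j$ and at most $c_1\tau t/4$ on $C_{j_0}$. So the two values of $\log(\int_{C_j}f/\int_{C_{j_0}}f)$ differ by at least $c_1\tau t/2$, and (5) forces $t\le C\varepsilon/\tau$.

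Thus (5) has probability at most $(C\varepsilon/\tau)^{|S|-1}$. Summing over the at most $2^{|J|}$ sets $S$ completes the proof. □

For the rest of this section $g$ is a fixed regular density with logit $w$. The data come from a density $f_0=g+\Delta$, where $\Delta$ may depend on $n$, vanishes outside $I$, and satisfies $\|\Delta\|_\infty\le1$. Put
$$\nu_0=\sum_i\delta_{X_i}-nf_0,\qquad\nu=\nu_0+n\Delta .$$

We first bound the marginal likelihood from above for moderate $\beta$. Fix $\theta\in(0,1)$ and a large integer $A$. For $\beta^d\le n^\theta$, let $b$ be the least of $1,2,4,\dots$ with $b\ge\beta$. Divide $I$ into cubes of side $1/(Ab)$. Let $V_b$ consist of the functions that, on each cube, are polynomials of degree at most $A\log n$ in each coordinate. Let $\{p_k\}$ be its orthonormal basis of products of Legendre polynomials, each supported on one cube. Write
$$N_b=(b\log n)^d,\qquad\ell_n=n^{1/2}(\log n)^{2d+2}.$$

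**Theorem 4.3.** *Suppose that $n|\int\Delta w|\le1$, and that $n|\int\Delta p_k|\le b^{d/2}$ for all $b$ and $k$. For large $n$ there are sets $\Omega_b\subset\{\|W\|_\infty\le Cn\}$ with $\Pi_\beta(\Omega_b^c)\le e^{-n}$ such that the following hold simultaneously for all $\beta^d\le n^\theta$.*

(a) *With probability $1-O(n^{-2})$ if $q=3$, and with probability $1-o(1)$ if $q=3/4$,*
$$\log L_n(f|g)\le-nK(g,f)/2+N_b(\log n)^q+\ell_n\qquad\text{for all }W\in\Omega_b .$$

(b) *With probability $1-o(1)$, $\ \int_{\Omega_b}L_n(f|g)\,d\Pi_\beta\le\exp(-cN_b\log n+2\ell_n)$.*

**Proof.** Part (a) is proved in Appendix A. It implies (b) at once when $b=1$. For $b>1$ we have $b/2<\beta\le b$. Put $\eta=1-\theta$, $\varepsilon=n^{-\eta/4}$ and $R=\lceil\eta b(\log n)/(16a)\rceil$. Then $\tau^2\ge cn^{-\eta/8}$ in Theorem 4.2. By Pinsker's inequality,
$$\int e^{-nK(g,f)/2}d\Pi_\beta\le e^{-n\varepsilon^2/4}+(C\varepsilon/\tau)^{cR^d}\le\exp(-cN_b\log n).$$
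Now use (a) with $q=3/4$. □

The crucial step is a lower bound for large $\beta$. For $1\le R\le\beta$ define
$$k(t)=\int_{|\xi|>R}e^{i\xi\cdot t}s_\beta(\xi)\,d\xi,\qquad m=nk*\Delta,\qquad G=n^2\int_{|\xi|>R}|\hat\Delta|^2s_\beta .$$
If $0<\gamma'\le\gamma$, then $s(\xi)\le C|\xi|^{\gamma'-d}$. If also $\gamma'<d/2$, it follows that
$$\|k\|_2^2\le CR^{-d}(R/\beta)^{2\gamma'}. \tag{6}$$

**Theorem 4.4.** *If $n\|k\|_2^2\le1$ and $\|m\|_\infty\le1$, then $\log\int L_n(f|g)\,d\Pi_\beta\ge G/2-Y$, where $Y\ge0$ and*
$$E_0Y\le C\Big\{\sqrt n+n(R/\beta)^\gamma+n^2\|k\|_2^2+(n+\beta^\gamma R^{d-\gamma})B(R)+n\|m\|_\infty^2+n\|\Delta\|_2B(R)^{1/2}\Big\}.$$

**Proof.** Let $h=k*\nu$, $D=\nu h=\int_{|\xi|>R}|\hat\nu|^2s_\beta$ and $\delta=w_R-w$. We shift $W$ by the data-dependent function $p=w_R+h$. Its two parts have disjoint spectra, so $\|p\|_\beta^2\le D+C\beta^\gamma R^{d-\gamma}B(R)$ by (2). The Cameron–Martin formula and two applications of Jensen's inequality give
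$$\log\int L_n(f|g)\,d\Pi_\beta\ge\sum_i(\delta+h)(X_i)-\frac{nv^2}2-n\log\int ge^{\delta+h}-\frac{\|p\|_\beta^2}2 .$$
Since $\log x\le x-1$, the right side is at least
$$\frac{D-nv^2}2+\nu\delta-n\int g\,\rho(\delta+h)-C\beta^\gamma R^{d-\gamma}B(R). \tag{7}$$

In the first term of (7), the contributions of order $n$ cancel. To see this, write
$$D=G+2\nu_0m+\sum_{i,j}\tilde k(X_i,X_j),$$
where $\tilde k(x,y)$ is $k(x-y)$ centered in both variables under $f_0$. We have $E_0|\nu_0m|\le\sqrt n$. The sum over $i\ne j$ has mean zero and variance at most $Cn^2\|k\|_2^2\le Cn$. For the diagonal terms,
$$E_0|\tilde k(X_1,X_1)-v^2|\le\int_{|\xi|\le R}s_\beta+3\int f_0|k*f_0|\le C(R/\beta)^\gamma,$$
because $\|k*f_0\|_2\le C\sup_{|\xi|>R}s_\beta\le C\beta^{-\gamma}$. Hence $E_0|D-nv^2-G|\le C\{\sqrt n+n(R/\beta)^\gamma\}$.

For the second term, $E_0|\nu\delta|\le C\sqrt n+n\|\Delta\|_2\|\delta\|_2$.

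For the third, write $h=m+h_0$ with $h_0=k*\nu_0$. Since $\rho$ is convex and $\delta+m$ is bounded, $\rho(\delta+h)\le C(\delta^2+m^2)+\rho(2h_0)/2$. Each $h_0(t)$ is a sum of $n$ independent centered variables, bounded by $2v^2$ and with variance at most $C\|k\|_2^2$. Therefore
$$E_0\rho(2h_0(t))\le\exp(Cn\|k\|_2^2)-1\le Cn\|k\|_2^2.$$
Inserting these bounds and (2) in (7) proves the theorem. □

We shall apply Theorem 4.4 on an interval $\beta_n\le\beta\le2\beta_n$. By Jensen's inequality,
$$\log\int L_n(f|g)\,d\Pi\ge\log H([\beta_n,2\beta_n])+\inf G/2-\bar Y,\qquad E_0\bar Y\le\sup E_0Y, \tag{8}$$
where $\bar Y\ge0$ and the infimum and supremum are over that interval.

## 5. Strong inconsistency of logistic Gaussian process priors

Let $\mathscr C$ be the set of continuous densities on $I$. It is a complete metric space under the sup-norm.

**Theorem 5.1.** *Suppose $\gamma<d$ and (B$_\kappa$) holds for some $\kappa<d$. Then the posterior escapes from every $f_0$ in a dense $G_\delta$ subset of $\mathscr C$.*

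**Proof.** Put $F_{n,r}(f_0)=E_0\Pi(\|f-f_0\|_1\le r\mid X_1,\dots,X_n)$. The densities $g$ with a logit $w\in C_c^\infty(\mathbb R^d)$ are dense in $\mathscr C$. Fix such a $g$ and an $r<r^*$. Take a nonzero $\chi_0\in C_c^\infty(0,1)$, symmetric about $1/2$, and for a small $\eta>0$ set
$$\Delta(t)=n^{-\eta^3}\prod_{j=1}^d\chi_0(t_j)\sin\{n^{1/d}(t_j-\tfrac12)\}.$$
For large $n$, $f_0=g+\Delta$ is a regular density in $\mathscr C$, and it tends to $g$. We first show that $F_{n,r}(g+\Delta)\to0$.

*The denominator.* Use (8) with $\beta_n=n^{1/d+\eta}$ and $R=n^{1/d-\eta^2}$. The function $n^{\eta^3}\hat\Delta$ is a combination, with coefficients of modulus $2^{-d}$, of translates of one Schwartz function to the points $(\pm n^{1/d},\dots,\pm n^{1/d})$. Near these points $s_\beta\ge cn^{-1-\gamma\eta}$. Hence
$$G\ge cG_n,\qquad G_n=n^{1-\gamma\eta-2\eta^3}.$$
Fix $\gamma'$ with $\gamma/2<\gamma'<\min(\gamma,d/2)$. From (6) and $\|\hat\Delta\|_1\le C$ we get
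$$(R/\beta)^\gamma\le n^{-\gamma\eta-\gamma\eta^2},\qquad n\|k\|_2^2\le Cn^{-2\gamma'\eta+d\eta^2},\qquad\|m\|_\infty^2\le Cn^{-2\gamma\eta+2d\eta^2}.$$
For small $\eta$ all three are $o(G_n/n)$. Also $B(R)\le CR^{\gamma-d}$. So the remaining terms in Theorem 4.4, as well as $\beta_n^\kappa$, are $O(n^{1-c})$ with one $c>0$ for all small $\eta$. Fixing $\eta$ small enough, we obtain $\int L_n(f|g)\,d\Pi\ge e^{cG_n}$ with probability tending to one, and $\ell_n=o(G_n)$.

*The numerator.* We check the hypotheses of Theorem 4.3 with $\theta=1-\eta^3/2$. Smoothness of $w$ gives $n\int\Delta w\to0$. Each univariate factor of $p_k$ is bounded by $C(b\log n)^{1/2}$ and has $O(\log n)$ monotone pieces. One integration by parts in each coordinate gives, for large $n$,
$$n\Big|\int\Delta p_k\Big|\le Cn^{-\eta^3}(\log n)^{3d/2}b^{d/2}\le b^{d/2}.$$
Thus the set $\{\beta^d\le n^\theta,\ W\in\Omega_b\}$ contributes at most $e^{2\ell_n}$ to $\int L_n(f|g)\,d\Pi$, with probability tending to one.

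By Theorem 4.1, the rest of the event $\{\|f-f_0\|_1\le r\}$ has prior probability at most $3\exp(-cn^\theta)$. Since $L_n(f|g)\le\exp(Cn^{1-\eta^3})L_n(f|f_0)$, its contribution tends to zero in probability by (3). This proves $F_{n,r}(g+\Delta)\to0$.

*Category.* The function $F_{n,r}$ is upper semicontinuous on $\mathscr C$. Indeed, if $f_j\to f_0$, the laws of the sample converge in total variation. Moreover, for any $r'>r$, the $r$-ball about $f_j$ eventually lies in the $r'$-ball about $f_0$, and we may let $r'\downarrow r$. Take $r_j\uparrow r^*$. The sets $\bigcup_{n\ge j}\{F_{n,r_j}<1/j\}$ are open, and we have shown that they are dense. The posterior escapes from each point of their intersection, which is dense by Baire's theorem. □

**Remark.** Category arguments for inconsistency go back to Freedman (1965), whose failures occur outside the Kullback–Leibler support. Here all of $\mathscr C$ lies in that support.

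**Remark.** The critical exponent $\kappa=d$ cannot be raised. If $\Pr(\beta>b)\le\exp(-b^\kappa)$ for some $\kappa>d$ and all large $b$, the sieve in the last remark of Tokdar and Ghosh (2007), with a sufficiently high order of differentiability, gives strong consistency on all of $\mathscr C$.

For $\gamma<d/2$ we can name densities at which consistency fails. Let $T_R$ be the Fourier multiplier with symbol $\omega_1(\xi/R)$. Here $\omega_1$ is smooth and even, takes values in $[0,1]$, equals one on $1\le|\xi|\le2$, and vanishes outside $1/2\le|\xi|\le4$. For a real $\chi\in C_c^\infty((0,1)^d)$, the quantity
$$Q(R)=\|T_R(\chi w)\|_2^2$$
measures the interior energy of $w$ at frequency $R$.

**Theorem 5.2.** *Suppose $\gamma<d/2$ and (B$_\gamma$) holds. Let $f_0$ be regular with logit $w$, and let $0<\alpha_0\le\alpha_1<\alpha^*$. Assume that along a sequence of pairs $(n,R)$ with $R\to\infty$,*
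$$cR^{-2\alpha_1}\le Q(R)\le CR^{-2\alpha_0},\qquad B(\lambda R)\le C\lambda^{-2\alpha_0}Q(R)\quad(\lambda\ge1), \tag{9}$$
*and $nQ(R)\asymp R^d\log R$. Then the posterior escapes from $f_0$ along this sequence.*

**Proof.** Put $T=R^d\log n$. Since $2\alpha_1<d$, the assumptions give $\log n\asymp\log R$, $T\asymp nQ(R)$ and $n^{1/2+c}\le T\le n^{1-c}$. We use Section 4 with $g=f_0$ and $\Delta=0$.

*The denominator.* Let $\lambda=\log\log n$ and $S=\lambda R$. Apply (8) with cutoff $S$ and $\beta_n^\gamma=nS^{\gamma-d}$. Then $(S/\beta)^\gamma\asymp S^d/n\to0$, and (6) with $\gamma'=\gamma$ gives $n^2\|k\|_2^2\le CS^d$. Hence
$$E_0\bar Y\le C(\sqrt n+\lambda^dR^d+\lambda^{-2\alpha_0}T)=o(T).$$
Also $\beta_n^\gamma\le nR^{\gamma-d}=o(T)$, because $\alpha_1<\alpha^*$. Therefore
$$\int L_n(f|f_0)\,d\Pi\ge\exp\{-o_P(T)\}. \tag{10}$$

*The numerator.* Fix $r<r^*$, and choose $\theta<1$ with $T=o(n^\theta)$. By Theorem 4.1 and (3), the part of $\{\|f-f_0\|_1\le r\}$ outside $\{\beta^d\le n^\theta,\ W\in\Omega_b\}$ contributes $o_P(e^{-T})$. Let $M$ be a large constant. By Theorem 4.3(b), the remaining pairs with $Mb\log n\ge R$ contribute at most $e^{-cT}$, with probability tending to one.

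Now suppose $Mb\log n<R$. We show that $W$ is then too smooth to fit $f_0$. The function $\zeta=\chi T_R^2(\chi w)$ is supported in $I$ and satisfies
$$\|\zeta\|_\infty\le C,\qquad\|\zeta\|_2^2\le CQ(R),\qquad\int\zeta w=Q(R).$$
The Fourier transform of $T_R^2(\chi w)$ is bounded and vanishes on $|\xi|<R/2$, while $\hat\chi$ decreases rapidly. So $\sup_{|\xi|\le R/4}|\hat\zeta|$ decreases faster than any power of $n$. For large $M$ this gives
$$\operatorname{Var}\int\zeta W\le v^2\sup_{|\xi|\le R/4}|\hat\zeta|^2+C\int_{|\xi|>R/(4\beta)}s\le n^{-4}.$$
By (3), the paths with $|\int\zeta W|>1/n$ contribute $o_P(e^{-T})$.

For the other paths in $\Omega_b$, put $u=\log(f/f_0)=W-w-\log\int e^{\mu+W}$. The last term is $O(n)$ and $\int\zeta=\hat\zeta(0)$, so $-\int\zeta u=Q(R)+O(1/n)$. Apply (4) with $y=-\varepsilon\zeta/f_0$, where $\varepsilon$ is a small constant. We obtain
$$K(f_0,f)\ge-\varepsilon\int\zeta u-\varepsilon^2\int\zeta^2/f_0\ge cQ(R).$$
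Since $N_b\le R^d$, Theorem 4.3(a) with $q=3/4$ gives $L_n(f|f_0)\le e^{-cT}$ on all these paths, with probability tending to one. Comparison with (10) finishes the proof. □

**Theorem 5.3.** *Suppose $\gamma<d/2$ and (B$_\gamma$) holds. Let $f_0$ be regular and $w_0=\log f_0-\mu$. Assume that*
$$0<\alpha(w_0)<\alpha^*,$$
*and that $\alpha((1-\chi)w_0)>\alpha(w_0)$ for some $\chi\in C_c^\infty((0,1)^d)$. Then the posterior escapes from $f_0$.*

**Proof.** Choose $0<\alpha_0<\alpha(w_0)<\alpha_1<\min\{\alpha^*,\alpha((1-\chi)w_0)\}$. Take the logit $w=\chi w_0+w'$, where $w'\in\mathcal H^{\alpha_1}$ is a bounded extension of $(1-\chi)w_0$. Put $q_l=Q(2^l)$. Since $\chi w=\chi w_0\in\mathcal H^{\alpha_0}$, we have $4^{\alpha_0l}q_l\to0$. The sequence $4^{\alpha_1l}q_l$ is unbounded, since otherwise $\alpha(w_0)\ge\alpha_1$.

We select scales by the classical device of Pólya peaks. There are arbitrarily large $i$ at which $4^{\alpha_1i}q_i$ exceeds one and all its earlier values. For such an $i$, let $j\ge i$ maximize $4^{\alpha_0l}q_l$ over $l\ge i$. Then
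$$q_j\ge4^{-\alpha_1j},\qquad q_l\le4^{\alpha_1(j-l)}q_j\quad(l\le j),\qquad q_l\le4^{-\alpha_0(l-j)}q_j\quad(l\ge j).$$
Put $R=2^j$. Since $2\alpha_1<d-\gamma$, summing geometric series gives
$$B(\lambda R)\le C(\lambda R)^{-2\alpha_1}+C\sum_{l\ge0}\min(1,2^{l-j}/\lambda)^{d-\gamma}q_l\le C\lambda^{-2\alpha_0}q_j .$$
Thus (9) holds, and Theorem 5.2 applies with $n=\lceil R^d\log R/Q(R)\rceil$. □

**Remark.** The condition on $\chi$ says that $w_0$ is smoother near the boundary than inside. An example is $w_0(t)=\text{const}+\chi_1(t)\sum_j2^{-\alpha j}\cos(2^jt_1)$, with $0<\alpha<\min(1,\alpha^*)$ and $\chi_1$ a smooth bump inside $I$. This function is Hölder continuous. For $\mu=0$ and the same rational quadratic kernel, a gamma prior on $\beta^d$ gives a nearly minimax rate at this density (van der Vaart and van Zanten, 2009, Theorem 3.1).

For densities with a jump, no subsequence is needed.

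**Theorem 5.4.** *Suppose $d\ge2$, $\gamma<d/2$ and (B$_\gamma$) holds. Let $I$ be divided into finitely many convex polytopes, and let $\log f_0-\mu$ be Lipschitz inside each. Assume that it jumps at a relatively interior point of a $(d-1)$-dimensional boundary shared by two of them. Then for every $r<r^*$,*
$$\Pi(\|f-f_0\|_1\le r\mid X_1,\dots,X_n)\to0\quad\text{in probability as }n\to\infty .$$

**Proof.** Let $w$ be the logit that vanishes outside $I$, and let $\chi=1$ near the jump point. Both $u=w$ and $u=\chi w$ satisfy $\|u(\cdot+h)-u\|_2^2\le C|h|$. Averaging over $|h|\le1/R$ gives $\int_{|\xi|>R}|\hat u|^2\le C/R$. Hence $Q(R)\le C/R$ and, since $d-\gamma>1$, also $B(R)\le C/R$.

If $h$ is normal to the shared boundary and has small length $t$, the jump gives $\|(\chi w)(\cdot+h)-\chi w\|_2^2\ge ct$. By Plancherel's identity,
$$\sum_{l\ge0}\min(1,4^lt^2)\,Q(2^l)\ge ct .$$
The terms with $|l+\log_2t|>l_0$ sum to at most $C2^{-l_0}t$. Taking $l_0$ large, we find an $R\asymp1/t$ with $Q(R)\ge c/R$. For each large $n$ choose $t=(\log n/n)^{1/(d+1)}$. Theorem 5.2 then applies with $\alpha_0=\alpha_1=1/2<\alpha^*$. □

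**Remark.** Tokdar and Ghosh (2007) list $1/(1+h^2)$ among their kernels. For this kernel a half-normal $H$ meets the tail condition of their Theorem 5.1, which concerns $d=1$. With the same $H$, $\mu=0$ and $\phi(h)=1/(1+|h|^2)$, strong consistency fails at a generic continuous density when $d\ge3$. When $d\ge5$ it fails at every positive nonuniform histogram.

## 6. Strong consistency above the critical smoothness

The next theorem shows that $\alpha^*$ in Theorem 5.3 is sharp. It puts no upper bound on the tail of $H$. Note that (B$_\gamma$) implies (B$_d$).

**Theorem 6.1.** *Let $0<\gamma\le d$ and assume (B$_d$). If $f_0$ is regular, $f_0\ne f_\mu$ and $\alpha(\log f_0-\mu)>\alpha^*$, then the posterior is strongly consistent at $f_0$.*

**Proof.** Take a logit $w\in\mathcal H^\alpha$ with $\alpha>\alpha^*$, and choose
$$\max\Big(\frac12,\frac d{2\alpha+d}\Big)<\theta_1<\theta<\frac d{2d-\gamma}.$$
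Statements about the data below hold almost surely for all large $n$, by the Borel–Cantelli lemma.

Let $R=n^{1/(2\alpha+d)}$ and $\delta=w_R-w$, so that $n\|\delta\|_2^2\le CR^d$. If $\|W-w_R\|_\infty\le1/n$, Hoeffding's inequality gives
$$\log L_n(f|f_0)\ge\nu_0\delta-n\int f_0\rho(\delta)-2\ge-\sqrt n\log n-CR^d .$$
Using (2), (T3) and (B$_d$) on $R\le\beta\le2R$, we get
$$\int L_n(f|f_0)\,d\Pi\ge\exp(-n^{\theta_1}).$$
It remains to show that, for each $\varepsilon_0>0$, the event $\{\|f-f_0\|_1>\varepsilon_0\}$ contributes $O(\exp(-cn^\theta))$ to this integral. By (3), we may discard sets of prior probability $O(\exp(-cn^\theta))$. We consider three ranges of $\beta$.

*First, let $\beta\le n^{\theta/d}$.* On the part of the event in $\Omega_b$, Theorem 4.3(a) with $q=3$ and Pinsker's inequality give $\log L_n(f|f_0)\le-n\varepsilon_0^2/4+o(n)$.

*Next, let $n^{\theta/d}<\beta<n^{\theta/\gamma}$.* Put $S=\lfloor n^{\theta/d}\rfloor$ and $\varepsilon^2=4S^d/n$, and let $\mathbb P_n$ be the empirical distribution. Under any density $f$, Hoeffding's inequality gives
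$$P_f(\|\mathbb P_n-f\|_{(S)}>\varepsilon)\le2^{S^d}e^{-n\varepsilon^2/2}\le e^{-S^d}.$$
In particular, $\mathcal E_n=\{\|\mathbb P_n-f_0\|_{(S)}\le\varepsilon\}$ eventually occurs. In Theorem 4.2 at resolution $S$, we have $\varepsilon^2/\tau^2\le Cn^{\theta(2-\gamma/d)-1}\to0$. Hence
$$E_0\Big[1_{\mathcal E_n}\int L_n(f|f_0)\,d\Pi_\beta\Big]=\int P_f(\mathcal E_n)\,d\Pi_\beta\le e^{-S^d}+\Pi_\beta(\|f-f_0\|_{(S)}\le2\varepsilon)\le2e^{-S^d}.$$
Integrating over $H$ and applying Markov's inequality gives the required bound.

*Finally, let $\beta\ge n^{\theta/\gamma}$.* Fix $0<\eta<K(f_0,f_\mu)/4$. Apply (T1) and (1) to $\int f_0W$ and to $\int f_\mu\min(M,e^W)$ with $M$ large. This shows that
$$\Gamma=\Big\{\int f_0W\le\eta,\ \int f_\mu e^W\ge e^{v^2/2-\eta}\Big\}$$
satisfies $\Pi_\beta(\Gamma^c)\le2\exp(-cn^\theta)$. On $\Gamma$ we have $\log L_n(f|f_\mu)\le\nu_0W-nv^2/2+2n\eta$.

Let $D_\beta$ be the variance of $\nu_0W$ under $\Pi_\beta$, with the data held fixed. Appendix B shows that
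$$\sup_{\beta\ge n^{\theta/\gamma}}D_\beta\le n(v^2+\eta). \tag{11}$$
By the law of large numbers, uniformly in this range,
$$\int_\Gamma L_n(f|f_0)\,d\Pi_\beta\le L_n(f_\mu|f_0)\,e^{(D_\beta-nv^2)/2+2n\eta}\le e^{-nK(f_0,f_\mu)+3n\eta}\le e^{-n\eta}.$$
This completes the proof. □

**Remark.** The excluded density $f_\mu$ is the analogue of the constant $1/2$ in Diaconis and Freedman (1993). For an integrable rational quadratic kernel, (A) holds with $\gamma=d$, so $\alpha^*=0$. The same $H$ then gives strong consistency at all the densities of Theorems 5.3 and 5.4. Those failures are therefore caused by long memory.

**Remark.** For $\gamma<d/2$, we have not classified the densities of index $0$ or $\alpha^*$, or those whose roughest part lies at the boundary. For $d/2\le\gamma<d$, Theorems 5.1 and 6.1 both apply, but we have not determined the critical smoothness. We have also not treated separate smoothing parameters for the coordinates.

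## Appendix A

*Proof of Theorem 4.3(a).* We approximate $W$ by piecewise polynomials, as van der Vaart and van Zanten (2009, Lemma 4.5) do for the Cameron–Martin ball. By (A), $\int e^{2\varepsilon|\xi|_1}s<\infty$ for some $\varepsilon>0$. For a multi-index $j$ we have $|\xi^j|/j!\le\varepsilon^{-|j|}e^{\varepsilon|\xi|_1}$. So, for $\beta\le b$, the Taylor coefficient $\partial^jW(t)/j!$ has standard deviation at most $C(b/\varepsilon)^{|j|}$.

Outside an event of probability $(Ab)^d\sum_j2\exp(-cn^24^{|j|})\le e^{-n}$, all coefficients at all cube centers are at most $n(2b/\varepsilon)^{|j|}$ in absolute value. For large $A$, the $j$th Taylor term is then at most $n4^{-|j|}$ on its cube. The series sums to $W$ almost surely, because it converges to $W$ in mean square. Thus
$$\Omega_b=\Big\{\|W\|_\infty\le Cn,\ \inf_{p\in V_b}\|W-p\|_\infty\le1/n\Big\}$$
has $\Pi_\beta(\Omega_b^c)\le e^{-n}$.

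Let $\mathsf P$ be the orthogonal projection on $V_b$ and put $Z=n^{-1}\sum_k(\nu p_k)p_k$. Then $\nu p=n\int Zp$ for $p\in V_b$. We have $\dim V_b\le CN_b$, $\|p_k\|_\infty\le CN_b^{1/2}$ and $\|\mathsf Pw\|_\infty\le C(\log n)^{3d/2}$. The hypotheses on $\Delta$ and the inequalities of Bernstein and Hoeffding show that, with probability $1-O(n^{-2})$, for all $b$ and $k$,
$$|\nu p_k|\le2\sqrt n\log n,\qquad|\nu(\mathsf Pw-w)|\le\ell_n/2+CN_b .$$
On this event $\|Z\|_\infty=o(1)$ uniformly in $b$, and $n\|Z\|_2^2\le CN_b(\log n)^2$.

Moreover, $E_0(\nu p_k)^4\le Cn^2$, so $E_0(n\|Z\|_2^2)^2\le CN_b^2$. There are $O(\log n)$ values of $b$. By Markov's inequality, with probability $1-o(1)$ we have $n\|Z\|_2^2\le N_b(\log n)^{2/3}$ for all of them.

Let $W\in\Omega_b$ and $u=\log(f/g)$. Since $V_b$ contains the constants, $u+w$ is within $1/n$ of $V_b$. Therefore
$$\log L_n(f|g)=\nu u-nK(g,f)=n\int Zu+\nu(\mathsf Pw-w)-nK(g,f)+O(1).$$
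By (4) with $y=2Z/g$, we have $\int Zu\le K(g,f)/2+2\int Z^2/g$. Substituting the two bounds for $n\|Z\|_2^2$ gives both assertions. □

## Appendix B

*Proof of (11).* We have $D_\beta^{1/2}=\sup\{\nu_0p:\|p\|_\beta\le1\}$ and $E_0D_\beta\le nv^2$. Each such $p$ satisfies $\|p\|_\infty\le v$ and, by (1), $\int_Ip^2\le C\beta^{-\gamma}\le Cn^{-1/2}$. So (T2) gives
$$\Pr\{D_\beta>n(v^2+\eta/2)\}\le\exp(-c\sqrt n).$$
Since $\phi$ is Lipschitz, $|D_\beta-D_{\beta'}|\le Cn^2|\beta-\beta'|$. A grid of mesh $n^{-2}$ now proves (11) over $n^{\theta/\gamma}\le\beta\le n^M$, for any fixed $M$.

For $\beta>n^M$, note that $\min_{i\ne j}|X_i-X_j|\ge n^{-4/d}$ with probability $1-O(n^{-2})$. Expand $D_\beta=\iint\phi(\beta(x-y))\,\nu_0(dx)\nu_0(dy)$ and use $|\phi(h)|\le C|h|^{-\gamma/2}$. On that event,
$$D_\beta\le nv^2+Cn^2(\beta n^{-4/d})^{-\gamma/2}\le nv^2+1$$
when $M$ is large enough. The exceptional probabilities are summable, and (11) follows. □
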